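# Universal Error Bars for Discrete Mutual Information and What They Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study confidence bounds for the mutual information of two discrete variables, computed from i.i.d. samples and valid for every joint distribution. At each distribution there is a best bound that $N$ samples can support, if the method may be tailored to that distribution but must ignore the names of the symbols. We determine, up to logarithmic factors, how many samples a single method needs to match all of these tailored bounds within a fixed additive error. For lower confidence bounds the answer is $N^{5/2}$. This many samples suffice on arbitrary countable alphabets. With fewer, on large enough alphabets, every valid method reports almost zero at some distribution where a tailored method establishes an unbounded amount of information.

On tables with $N^2$ rows and columns, the corresponding answers are $N^2$ for upper confidence bounds and $N^3$ for the hardest label-invariant functional. The exponent $5/2$ comes from a structural theorem: when labels are ignored, $N$ samples cannot distinguish any joint distribution from a suitable one with $O(N^{5/2}\log^2N)$ nonzero cells. The results concern sample size only; no efficient algorithm is claimed.

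## 1 Introduction

An experimenter who records stimulus-response pairs wants to report that the response carries at least so many bits about the stimulus. Paninski (2003) showed that the usual error bars often fail to justify such a report. He proposed intervals that are valid for every distribution, and he asked whether information is harder to estimate than other functionals.

The worst case has since been settled. With $m_X$ stimuli and $m_Y$ responses, a small fixed error requires on the order of $m_Xm_Y/\log(m_Xm_Y)$ samples. This says little to an experimenter whose alphabets are sets of images and spike trains. The useful quantity is the information that can be rigorously established *at the distribution actually being sampled*. That quantity can be large even on infinite alphabets, since the table of counts may reveal clusters, near-deterministic relations, or other structure. Each kind of structure suggests its own method. Can one method do as well as all of them?

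It can, at a polynomial cost in data, and we find the exponent. The competitors are all methods that use $N$ i.i.d. samples, ignore the names of the symbols, and are valid for every distribution. For fixed confidence and fixed additive error, the following sample sizes match all competitors at all distributions.

| Task | Sufficient | Necessary, up to logarithms |
|---|---|---|
| Lower confidence bound on information | $N^{5/2}\log^4N$ | $N^{5/2}$ |
| Upper confidence bound on information | $N^2+\log^2\min(m_X,m_Y)$ | $N^2$ |
| Bounds on an arbitrary label-invariant functional | $N^3\log N$ | $N^3$ |

The last column requires alphabets of suitable size. All three of its entries hold when $m_X=m_Y=N^2$.

The first row is the main result. Its proof also shows that the reconstruction approach, in which one learns a decoder and scores it on fresh data, recovers everything that any competitor can establish.

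Section 2 defines the benchmark, and section 3 reviews earlier work. Section 4 gives the universal bounds, and section 5 their converses. Section 6 treats other functionals. Open problems and conclusions follow, and the proofs are in the appendix.

## 2 The Setup: Certifiable Information

The alphabets of $X$ and $Y$ have known sizes $m_X,m_Y\in\{2,3,\dots,\infty\}$. A joint distribution $P$ is a table with rows $x$, columns $y$, and cells $(x,y)$. Its mutual information is $I(P)$. Logarithms are natural, $\mathrm{TV}$ is total variation distance, and $C$ denotes an absolute constant that may change from line to line. Procedures may be randomized.

A procedure or functional is *symmetric* if relabeling the rows and relabeling the columns leave it unchanged. Regard a sample as a bipartite multigraph, with rows and columns as vertices and one edge per observation. Erasing the labels and the isolated vertices leaves the *pattern* of the sample. We write $\Phi_N(P)$ for the law of the pattern of $N$ samples. Averaging over the order of the observations shows that the acceptance probability of a symmetric test is the $\Phi_N(P)$-expectation of a function with values in $[0,1]$.

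**Definition.** *A symmetric test on $N$ samples certifies $I\ge a$ at $P$ if it accepts with probability at least $2/3$ under $P$, and with probability at most $1/3$ under every $Q$ with $I(Q)<a$. Let $I_N^-(P)$ be the supremum of the values $a$ that can be certified in this way. Likewise, let $I_N^+(P)$ be the infimum of the values for which $I\le a$ can be certified.*

Thus $I_N^-(P)\le I(P)\le I_N^+(P)$. No symmetric lower confidence bound based on $N$ samples, with coverage at least $2/3$, can reach a value $a>I_N^-(P)$ with probability $2/3$. This holds even if its designer knew $P$. By repetition, other choices of the two probabilities change $N$ by only a constant factor. We define $F_N^\pm$ in the same way for any symmetric functional $F$.

Some restriction such as symmetry is needed. Let $X$ be uniform on $m$ points and $Y=f(X)$, for a balanced binary function $f$. A test that knows $f$ certifies nearly one bit from a bounded number of samples. Yet if $f$ is chosen at random, $o(\sqrt m)$ samples look like samples of independent variables. No sample size independent of $m$ can compete with such tests.

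## 3 Previous Work

**3.1 Worst-Case Results.** Antos and Kontoyiannis (2001) proved that there is no universal convergence rate on infinite alphabets. The finite-alphabet sample complexity quoted above follows from Valiant and Valiant (2011), Jiao, Venkat, Han, and Weissman (2015), and Wu and Yang (2016). Stefani, Huber, Jardin, and Sticht (2013) give distribution-free intervals whose widths depend on the alphabet sizes. McAllester and Stratos (2020) show that distribution-free lower confidence bounds on information are at most $O(\log N)$.

**3.2 Competitive Results.** Our benchmark follows Acharya et al. (2012). For testing whether two distributions are equal, they showed that roughly $N^{3/2}$ samples match every symmetric test on $N$ samples, and that roughly $N^{7/6}$ are needed. Blanc, Canonne, and Waingarten (2025) obtained a polylogarithmic overhead for uniformity testing. They asked what happens for properties with smaller symmetry groups, and mutual information is a basic example. Hao and Orlitsky (2019) give guarantees for entropy at each distribution, with the plug-in estimator as the competitor.

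For a single variable, general competitive results follow from a union bound over the $e^{O(\sqrt n)}$ unlabeled histograms of $n$ samples (Acharya, Das, Orlitsky, & Suresh, 2017). Two variables produce $e^{\Theta(n\log n)}$ patterns, and that argument fails. Merging rare symbols leaves a table with $O(N^4)$ cells, which gives an easy exponent of 4 for lower bounds on information. We know of no published determination of the exponents in section 1.

**3.3 Borrowed Tools.** We use the following facts.

- **F1.** The plug-in entropy of $n\ge2$ samples on $S$ points has bias in $[-S/n,0]$. Its variance is at most $C\log^2n/n$, whatever the value of $S$ (Paninski, 2003; Antos & Kontoyiannis, 2001).
- **F2.** Two distributions on $S$ points at distance $\mathrm{TV}=\theta$ have entropies within $\theta\log S+H_2(\theta)$, where $H_2$ is binary entropy (Zhang, 2007).
- **F3.** For known $P$ on $S$ points, $C\sqrt S/\theta^2$ samples distinguish $Q=P$ from $\mathrm{TV}(Q,P)\ge\theta$ with error probability at most $0.1$ (Acharya, Daskalakis, & Kamath, 2015).
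- **F4.** If $g(u,v)$ is continuous and convex in $u$ on a compact convex set, and affine in $v$ on a convex set, then $\min_u\sup_vg=\sup_v\min_ug$ (Fan, 1953).
- **F5.** A polynomial $f$ of degree at most $D$ satisfies $\|f'\|_\infty\le2D^2\|f\|_\infty/(R-1)$ on $[1,R]$. This is Markov's inequality (DeVore & Lorentz, 1993).

Several ideas are also borrowed. Conditioning on a random number of samples to remove correlations appears in Montanari (2008) and Raghavendra and Tan (2012). Our accounting for a finite list of hypotheses follows Yang and Barron (1999). In classification, Vadhan (2017) and Kothari and Livni (2018) turn refutation algorithms into learners. Our converses use moment matching in the manner of Wu and Yang (2016), and certify flatness from pair and triple collisions as in Batu and Canonne (2017). The random coloring in the proof of lemma 1 is a standard device for set-pair inequalities of the kind introduced by Bollobás (1965).

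## 4 Above the Threshold: Sparse Tables and Learned Decoders

**Theorem 1 (Universal error bars).** *Let $N\ge2$, $1/N\le\epsilon\le1$, and $0<\alpha\le1/2$.*

*a. For any alphabets, there is a symmetric statistic $L$ of*
$$n\le C\epsilon^{-2}N^{5/2}(\log N)^4\log(1/\alpha)$$
*samples such that, for every $P$, with probability at least $1-\alpha$,*
$$I_N^-(P)-\epsilon\le L\le I(P).$$

*b. If $m=\min(m_X,m_Y)<\infty$, there is a symmetric statistic $U$ of*
$$n\le C\epsilon^{-2}(N^2+\log^2m)\log(1/\alpha)$$
*samples such that, for every $P$, with probability at least $1-\alpha$,*
$$I(P)\le U\le I_N^+(P)+\epsilon.$$

The statistic $U$ is a plug-in estimate with a correction for unseen symbols. The construction of $L$ has two steps. We reduce all tailored tests to a finite list, and then convert the list into one learning rule.

**4.1 Sparse Tables.** The first step rests on the following theorem.

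**Theorem 2 (Sparsification).** *For every $P$ and $N\ge2$, there is a distribution $P'$ with at most $CN^{5/2}\log^2N$ nonzero cells such that*
$$\mathrm{TV}(\Phi_N(P),\Phi_N(P'))\le0.01.$$
*Consequently, all joint distributions can be divided into $\exp(CN^{5/2}\log^3N)$ classes, within each of which the laws $\Phi_N$ differ by at most $0.04$.*

The distribution $P'$ is fixed, and a test may know it. This is what makes the theorem harder than a birthday argument. The empirical distribution of $CN^2$ samples imitates $P$ on average over its own randomness, but a test that knows that empirical distribution may detect it easily.

The proof measures how well an observation can be traced to its cell once the labels are erased. Let $\Lambda$ be a finitely supported table of nonnegative intensities, with total $|\Lambda|$ and row and column sums $\Lambda_x,\Lambda_y$. Let the cell counts $\omega_e$ be independent Poisson variables with means $\Lambda_e$, and let $G$ be their pattern. For $\Lambda_e>0$, put
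$$\rho_e=E(\omega_e\mid G)/\Lambda_e.$$
Since $E\phi(\omega+e)=E[\phi(\omega)\omega_e]/\Lambda_e$, this is the likelihood ratio for the pattern after one extra observation is placed in cell $e$.

**Lemma 1.** *Let $M\ge\max(1,|\Lambda|)$ and $0<a,b\le1$. Suppose that $\min(1,\Lambda_x)\le a$ on a set $A$ of rows and $\min(1,\Lambda_y)\le b$ on a set $B$ of columns. Then*
$$\sum_{e\in A\times B}\Lambda_eE\rho_e^2\le C(M+abM^2).$$

The lemma explains the exponent. Take $\Lambda=MP$, with $M$ of order $N$. At most $M^2/t$ cells have $\Lambda_x\Lambda_y>t$, and we keep these exactly. We replace the remaining cells by an empirical table. By the lemma, roughly $tM^3$ draws make the replacement undetectable. The two costs balance at $t=M^{-1/2}$.

**4.2 From Tests to Decoders.** A *decoder* is a conditional distribution $q(x\mid y)$. Its value under $Q$ is
$$V_Q(q)=H_Q(X)+E_Q\log q(X\mid Y).$$
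By nonnegativity of relative entropy, $V_Q(q)\le I(Q)$ (Barber & Agakov, 2003).

**Theorem 3 (Certified information can be decoded).** *Let both alphabets have at most $S\ge2$ points. Let $\phi_1,\dots,\phi_J$ be tests on $N$ samples, not necessarily symmetric. Suppose that $E_Q\phi_j\le1/3$ whenever $I(Q)<a_j$.*

*For every $n\ge2$, there is a rule that maps $2n$ samples to a decoder $q\ge1/(nS)$ and satisfies*
$$E\,V_Q(q)\ge a_j-\frac{\log J+S+2+8N^2\log^2S}{n}$$
*for every pair $(Q,j)$ with $E_Q\phi_j\ge0.6$.*

Merging rare symbols makes $S$ of order $N^2$. Taking one test from each class of theorem 2 makes $\log J$ at most $CN^{5/2}\log^3N$. Scoring the learned decoders on fresh data then yields theorem 1a.

## 5 Below the Threshold: Tables That Label Themselves

The converses apply to all statistics, symmetric or not.

**Theorem 4 (Necessity).** *Let $N$ be sufficiently large and $2\le r\le\sqrt N$. Below, $o(1)$ tends to zero as $N\to\infty$, uniformly in all other choices.*

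*a. Suppose that $m_X\ge N^{3/2}$ and $m_Y\ge N$. Let $L$ use $n\le N^{5/2}/(r\log^{15}N)$ samples and satisfy $Q(L\le I(Q))\ge1-\alpha$ for every $Q$. Then some $P$ has*
$$I_N^-(P)\ge0.4\log r-2,\qquad P(L\le C/\log N)\ge1-\alpha-o(1).$$

*b. Suppose that $N\le m_X,m_Y\le N^2$. Let $U$ use $n\le N^2/(r\log^{15}N)$ samples and satisfy $Q(U\ge I(Q))\ge1-\alpha$ for every $Q$. Then some $P$ has*
$$I_N^+(P)\le C/\log N,\qquad P(U\ge0.4\log r-2)\ge1-\alpha-o(1).$$

With $r=\log N$ in part a, the certifiable information diverges while the reported information vanishes. Hence no fixed additive or multiplicative allowance lowers the exponent. The exponent in theorem 2 is also optimal, since a smaller one would improve theorem 1a.

The example for part a writes its own labels into the data. A path of relatively heavy cells lets a symmetric test number about $N$ columns. Each of about $N^{3/2}$ rows is then tagged by a distinct pair of columns. At this scale a few rows are observed three times. Two observations can identify such a row, and the third can check a prediction about it. The tailored test knows these predictions in advance. A universal method must learn them from a table with about $N^{5/2}$ cells.

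## 6 Resampling and Other Functionals

Lemma 1 also gives a uniform guarantee for resampling fewer observations than were collected, a scheme studied by Bickel, Götze, and van Zwet (1997). Let $\tilde P$ be the empirical distribution of $n$ samples.

**Theorem 5 (Arbitrary symmetric functionals).**

*a. If $N\ge2$ and $n\ge CN^3\log N$, then for every $P$,*
$$E\,\mathrm{TV}(\Phi_N(\tilde P),\Phi_N(P))\le0.01.$$
*With probability at least $0.9$, the set*
$$\mathcal Q=\{Q:\mathrm{TV}(\Phi_N(Q),\Phi_N(\tilde P))\le0.1\}$$
*contains $P$ and satisfies $F(\mathcal Q)\subseteq[F_N^-(P),F_N^+(P)]$ for all symmetric functionals $F$ simultaneously.*

*b. Let $N$ be sufficiently large and $m_X,m_Y\ge N$. There is a symmetric functional $F$, depending on $N$ and taking values in $\{0,1\}$, with the following property. If $L$ uses $n\le N^3/\log^7N$ samples and $Q(L\le F(Q))\ge1-\alpha$ for every $Q$, then some $P$ has $F_N^-(P)=1$ and $P(L\le0)\ge1-\alpha-o(1)$.*

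Measured by the cost of universality, mutual information is therefore strictly easier than the hardest functional with the same symmetries.

## 7 Directions for Future Work

**7.1 Computation.** The statistic $L$ is obtained from a finite list of tests and a minimax theorem. We do not know whether a polynomial-time method attains the exponent $5/2$.

**7.2 Smaller Alphabets.** Theorem 4a needs both alphabets to grow polynomially with $N$. The cost as a function of $m_X$ and $m_Y$ remains to be determined, as do the exact logarithmic factors and the dependence on $\epsilon$.

**7.3 More Variables.** With three or more variables, one observation can carry several tags. The exponent may then depend on the number of variables in a different way than the two-variable case suggests.

## 8 Conclusions

There are two negative conclusions.

- On large alphabets, no distribution-free confidence interval for mutual information is nearly optimal at every distribution. Constant or polylogarithmic increases in the sample size do not change this.
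- A valid method may report almost no information where another valid method, using polynomially less data, establishes a large amount.

There are also two positive ones.

- About $N^{5/2}$ samples match every symmetric lower confidence bound based on $N$ samples, within a fixed additive error, however large the alphabets are.
- Learning a decoder and scoring it on fresh data attains this exponent, and no other approach has a smaller one.

## Appendix: Proofs

### A.1 Tracing an Observation (Lemma 1)

Ignore cells of zero intensity. Call a vertex $v$ *light* if $\Lambda_v\le1$. The idea is to erase a few labels near each edge and redraw them from their conditional law.

*Pieces.* A piece consists of a root cell $(x,y)\in A\times B$ and at most two further cells. Each of its vertices is marked either *hidden* or as an *anchor*. Its row side has one of four forms:

1. $x$ is light and hidden, and the root is the piece's only cell at $x$.
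2. $x$ is light and hidden, and there is one further cell $(x,y')$, where $y'\ne y$ is hidden.
3. As in form 2, except that $y'$ is an anchor.
4. $x$ is an anchor, and the root is the piece's only cell at $x$.

The column side has one of the four mirror-image forms. The *type* $\tau$ of a piece records its two forms and the labels of its anchors. The *weight* $w(\pi)$ of a piece $\pi$ is the product of the intensities of its cells.

A piece is *free* in a count table $\omega$ if $\omega$ has no edge in its cells or at its hidden vertices. In that case
$$\Pr(\omega+\pi)=w(\pi)\Pr(\omega),\tag{A.1}$$
and the pattern of $\omega+\pi$ depends on $\pi$ only through its type.

Let $c_\tau(\omega)$ be the indicator that two conditions hold in $\omega$: each anchor of form 3 has degree at least one, and each anchor of form 4 either has degree at least two or is not light. Say that $\pi$ *occurs* in $\omega$ if $\omega=\omega'+\pi$, with $\pi$ free in $\omega'$ and $c_\tau(\omega')=1$.

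If $e\in A\times B$ and $\omega_e=1$, exactly one piece rooted at $e$ occurs. Indeed, its row side has form 4 if $x$ is not light or has degree at least three. Otherwise it has form 1 if $x$ has degree one. If $x$ has degree two, it has form 2 or 3 according to whether the other neighbor of $x$ is a leaf. If $\omega_e\ne1$, no piece rooted at $e$ occurs.

*Redrawing.* Let $w_\tau(\omega)$ be the total weight of the free pieces of type $\tau$, and let $w_{\tau,e}(\omega)$ be the weight of those rooted at $e$. Let $\bar w_{\tau,e}$ be the weight of all pieces of type $\tau$ rooted at $e$, free or not. For an occurring piece $\pi$ of type $\tau$, put
$$r_e(\pi)=\frac{w_{\tau,e}(\omega-\pi)}{w_\tau(\omega-\pi)},\qquad T_e=\sum_{\pi\text{ occurs}}r_e(\pi).$$

Let $\phi$ be a bounded function of the pattern. Write $\phi_\tau(\omega)$ for the common value of $\phi(\omega+\pi)$ over free pieces of type $\tau$. Equation A.1 gives
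$$E[\phi\,1(\omega_e=1)]=\sum_\tau E[c_\tau w_{\tau,e}\phi_\tau]=E[\phi\,T_e].$$
Thus $1(\omega_e=1)$ and $T_e$ have the same conditional mean given $G$. Also $E[\omega_e^21(\omega_e\ge2)]\le2\Lambda_e^2$. By Jensen's inequality,
$$\Lambda_eE\rho_e^2\le2ET_e^2/\Lambda_e+4\Lambda_e.\tag{A.2}$$
We expand $T_e^2$ as a sum over pairs of occurring pieces.

*Pairs that share a cell.* A cell belongs to at most three occurring pieces: one rooted there, and one through each endpoint of degree two. Each piece therefore meets at most nine pieces, and these pairs contribute at most $9\sum_\pi r_e(\pi)^2$. By equation A.1 and $\sum_ew_{\tau,e}=w_\tau$,
$$\sum_e\frac1{\Lambda_e}E\sum_\pi r_e(\pi)^2
=\sum_\tau E\Big[c_\tau\sum_e\frac{w_{\tau,e}^2}{\Lambda_ew_\tau}\Big]
\le E\sum_\tau c_\tau\max_e\frac{\bar w_{\tau,e}}{\Lambda_e}.\tag{A.3}$$
Terms with $w_\tau=0$ are zero.

The last ratio is a product of one factor for each side. The row factor is at most 1 for forms 1 and 4, and at most $a$ for forms 2 and 3. There are at most $|\omega|$ eligible anchors of form 3, where $|\omega|$ is the number of edges. Let $D_A$ count the eligible anchors of form 4 in $A$. It is a sum of independent indicators, with mean at most $\sum_{x\in A}\min(1,\Lambda_x^2)\le aM$. Define $D_B$ similarly. By Cauchy–Schwarz, expression A.3 is at most
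$$E[(2+a|\omega|+D_A)(2+b|\omega|+D_B)]\le C(1+aM)(1+bM).$$

*Pairs that share no cell.* Applying equation A.1 twice bounds their expected contribution to $T_e^2$ by
$$\sum_{\tau,\tau'}\bar w_{\tau,e}\bar w_{\tau',e}\;
E\sum_{(\pi,\pi')}\frac{w(\pi)w(\pi')}{w_\tau(\omega+\pi')\,w_{\tau'}(\omega+\pi)}.\tag{A.4}$$
The inner sum is over pieces of types $\tau,\tau'$ such that $\pi$ is free in $\omega+\pi'$ and $\pi'$ is free in $\omega+\pi$.

We claim that the inner sum is at most $2^8$. Color the vertices red or blue independently and uniformly. Retain a pair if the hidden vertices of $\pi$ are red and those of $\pi'$ are blue. These two sets are disjoint and have at most four members each, so every pair is retained with probability at least $2^{-8}$.

The retained pairs form a product set $\mathcal R\times\mathcal R'$. To see this, note that the types fix the anchors and the colors keep the hidden vertices apart. Moreover, either every cell of a piece has a hidden endpoint, or the piece is the only one of its type. On the product set, the two denominators are at least the total weights of $\mathcal R$ and $\mathcal R'$. The retained terms thus sum to at most one, which proves the claim.

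Finally, $\sum_\tau\bar w_{\tau,e}\le16\Lambda_e$, because each of the four forms on either side contributes a total factor of at most one. Expression A.4 is therefore at most $C\Lambda_e^2$. Summing inequality A.2 over $e$ completes the proof. ∎

### A.2 Sparsification and Resampling (Theorems 2 and 5a)

Write $\Pi_\Lambda$ for the law of the Poisson pattern.

**Lemma 2.** *Let $P$ have finite support, and let $M\ge10^4$, $\Lambda=MP$, and $n\ge M^{5/2}$. Let $\tilde P$ be the empirical distribution of $n$ samples. Let $\tilde\Lambda$ equal $M\tilde P$ on a set $\mathcal F$ of cells and $\Lambda$ elsewhere. Then*
$$E\,\mathrm{TV}(\Pi_{\tilde\Lambda},\Pi_\Lambda)\le C\sqrt{M\Gamma\log n/n}.$$
*Here $\Gamma=M^2$ if $\mathcal F$ contains all cells, and $\Gamma=M^{3/2}\log M$ if*
$$\mathcal F=\{(x,y):\Lambda_x\Lambda_y\le M^{-1/2}\}.$$

**Proof.** Put $s=M/n$, and let $Z_1,\dots,Z_n$ be the samples. Let $\Lambda^{(t)}$ equal $\Lambda$ off $\mathcal F$, and set
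$$\Lambda_e^{(t)}=(1-t/n)\Lambda_e+s\,\#\{i\le t:Z_i=e\},\qquad e\in\mathcal F.$$
This process runs from $\Lambda$ to $\tilde\Lambda$.

Stop it if some vertex $v$ receives more than $k_v=6\max(\Lambda_v,1/M)/s$ samples. The mean count at $v$ is $\mu_v=\Lambda_v/s$. By Chernoff's bound, the probability of stopping is at most
$$\sum_v(e\mu_v/k_v)^{k_v}\le\sum_v\mu_v2^{-k_v}\le2n\,2^{-6n/M^2}\le C/n.$$

Condition on the first $t\le n-2$ samples, and suppose that we have not stopped. Obtain $\Lambda'$ by subtracting $\Lambda/n$ from $\Lambda^{(t)}$ on $\mathcal F$. Then $|\Lambda'|\le2M$ and $\Lambda'_v\le7\max(\Lambda_v,1/M)$. With $\rho_e$ and $E'$ computed under $\Lambda'$, lemma 1 gives
$$\sum_{e\in\mathcal F}\Lambda'_eE'\rho_e^2\le C\Gamma.\tag{A.5}$$
For the first choice of $\mathcal F$, take $a=b=1$. For the second, apply the lemma to each of the rectangles
$$\{x:\min(1,\Lambda_x)\le2^{-j}\}\times\{y:\min(1,\Lambda_y)\le2^{j+1}M^{-1/2}\},$$
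for $0\le j\le\lfloor\frac12\log_2M\rfloor$. These rectangles cover $\mathcal F$.

For a law $R$ on patterns, define
$$\Psi(R)=\sum_G\frac{(R(G)-\Pi_\Lambda(G))^2}{R(G)+\Pi_\Lambda(G)}.$$
Cauchy–Schwarz gives $\mathrm{TV}(R,\Pi_\Lambda)^2\le\Psi(R)$. Each summand, as a function of $u=R(G)$, is 3-Lipschitz and has second derivative at most $2/u$.

Set $\rho_e=1$ off $\mathcal F$, and put
$$R_e=(1-s+s\rho_e)\Pi_{\Lambda'},\qquad\bar R=\sum_eP_eR_e.$$
Poisson and Bernoulli variables of mean $s$ differ by at most $s^2$ in total variation. Hence $\Pi_{\Lambda^{(t+1)}}$ is within $s^2$ of $R_{Z_{t+1}}$, and $\Pi_{\Lambda^{(t)}}$ is within $s^2$ of $\bar R$.

Expand $\Psi$ about $\bar R$. The linear term has mean zero, and every $R_e$ is at least $\Pi_{\Lambda'}/2$. The expected increase of $\Psi$ in this step is therefore at most
$$Cs^2\Big(1+\sum_{e\in\mathcal F}P_eE'\rho_e^2\Big)
\le Cs^2\Big(1+\frac{n\Gamma}{M(n-t-1)}\Big).$$
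Here we used inequality A.5 and $\Lambda'_e\ge MP_e(n-t-1)/n$.

The last step changes the law by at most $2s$, so it changes $\Psi$ by at most $Cs$. Summing over the steps bounds the expectation of $\Psi$, for the stopped process, by $CM\Gamma\log n/n$. Take square roots and add the stopping probability. ∎

**Proof of Theorem 2.** Truncating $P$ changes $\Phi_N$ arbitrarily little, so we may assume finite support. Take $M=10^4N$, the second choice of $\mathcal F$, and $n=\lceil CM^{5/2}\log^2M\rceil$. For large $C$, the bound in lemma 2 is at most $0.001$.

The total $|\tilde\Lambda|$ has mean $M$ and variance at most one. Some outcome therefore has $|\tilde\Lambda|\ge M/2$ and $\mathrm{TV}(\Pi_{\tilde\Lambda},\Pi_\Lambda)\le0.003$. Since $\sum_{x,y}\Lambda_x\Lambda_y=M^2$, at most $M^{5/2}$ cells lie outside $\mathcal F$. Thus $P'=\tilde\Lambda/|\tilde\Lambda|$ has at most $S=n+\lceil M^{5/2}\rceil$ nonzero cells.

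Choosing $N$ edges at random from a Poisson pattern gives the $N$-sample pattern of the normalized table. When the total intensity is at least $M/2$, there are too few edges with probability less than $0.001$. This proves the first assertion.

Now relabel $P'$ into $\{1,\dots,S\}^2$ and round it to a distribution whose entries are multiples of $1/(100NS)$. This changes $\Phi_N$ by at most $0.01$. There are at most $[S^2(100NS+1)]^S$ such tables. Classify each $P$ by the table obtained. ∎

**Proof of Theorem 5a.** Again we may assume finite support. Take $M=10^4N$ and let $\mathcal F$ contain all cells. Lemma 2 and the same choice of $N$ edges give the expectation bound.

By Markov's inequality, $P\in\mathcal Q$ with probability at least $0.9$. On this event, every $Q\in\mathcal Q$ has $\Phi_N(Q)$ within $0.2$ of $\Phi_N(P)$. Any test that certifies an inequality for $F$ at $P$ then accepts $Q$ with probability above $1/3$. So $F(Q)$ satisfies that inequality. ∎

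### A.3 Decoding (Theorem 3)

The rules with $q\ge1/(nS)$ form a compact convex set, and the expected logarithmic loss is continuous and convex in the rule. By F4, it suffices to prove the bound on average under an arbitrary finitely supported prior on pairs $(Q,j)$ with $E_Q\phi_j\ge0.6$. The rule may depend on this prior. Each such pair has $a_j\le I(Q)\le\log S$.

Draw $(Q,j)$ from the prior, and then draw $Z_i=(X_i,Y_i)$ independently from $Q$. Let $\hat Q_t$ be the law of $Z_{t+1}$ given $Z^t=(Z_1,\dots,Z_t)$ and $j$. By exchangeability, $h_t=H(Z_{t+1}\mid Z^t,j)$ is nonincreasing. It lies in $[0,2\log S]$.

Consider the conditional law of the next $N$ samples, given $Z^t$ and $j$. Its expected relative entropy with respect to $\hat Q_t^{\otimes N}$ is
$$\sum_{i=0}^{N-1}(h_t-h_{t+i}).$$
By telescoping, the sum of these quantities over $n\le t<2n$ is at most $N^2\log S$.

Under the conditional law, $\phi_j$ accepts with probability at least $0.6$. If $I(\hat Q_t)<a_j$, it accepts with probability at most $1/3$ under $\hat Q_t^{\otimes N}$. Pinsker's inequality then makes the relative entropy at least $2(4/15)^2>1/8$. Consequently,
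$$\frac1n\sum_{t=n}^{2n-1}E\,I(\hat Q_t)\ge Ea_j-\frac{8N^2\log^2S}{n}.\tag{A.6}$$

Let $q_t$ be the law of $X_{t+1}$ given $Y_{t+1}$ and $Z^t$. This decoder does not use $j$. Its expected loss satisfies
$$H(X_{t+1}\mid Y_{t+1},Z^t)\le H(X_{t+1}\mid Z^t,j)-E\,I(\hat Q_t)+I(j;Z_{t+1}\mid Z^t).\tag{A.7}$$
By the chain rule, the last terms sum to at most $\log J$.

The first term on the right is at most the loss of the predictor $(n_x+1)/(t+S)$, where $n_x$ counts the occurrences of $x$. Since $E[(n_x+1)^{-1}\mid Q]\le1/((t+1)Q_X(x))$, Jensen's inequality bounds that loss by
$$E\,H_Q(X)+\log\frac{t+S}{t+1}\le E\,H_Q(X)+\frac Sn.$$

Average the decoders $q_t$ over $n\le t<2n$. By convexity, the resulting loss is at most the average of their losses. Then mix in the uniform distribution with weight $1/n$, which costs at most $2/n$. Inequalities A.6 and A.7 give the claim. ∎

### A.4 Universal Error Bars (Theorem 1)

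It suffices to obtain error $5\epsilon$ with probability $0.9$, for $\epsilon\ge1/(5N)$. Rescaling $\epsilon$ and taking the median of $C\log(1/\alpha)$ independent runs then gives the theorem.

*Merging rare symbols.* Draw a pilot sample of size $K=10^4N^2$. If $m_X>2K$, number the observed rows in order of appearance and merge all other rows into a symbol $0$. The reduced row alphabet is then $\{0,\dots,K\}$. If $m_X\le2K$, keep all rows and number them in random order. Treat the columns likewise. Let $\bar P$ be the law of the reduced pair $(\bar X,\bar Y)$. Statistics of the reduced data are symmetric, and $I(\bar P)\le I(P)$.

Call the pilot *good* if, given the pilot, the probability that two of $N$ fresh samples share an original row or column that was merged is at most $0.01$. Any distribution $p$ satisfies $\sum_xp_x^2(1-p_x)^K\le1/K$. That conditional probability therefore has mean at most $N^2/K$, so the pilot is good with probability at least $0.99$. Condition on a good pilot.

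**Part a.** For a reduced table $Q$, form $Q^\uparrow$ by replacing each merged symbol with an independent uniform choice among $K$ new symbols. This table fits in the original alphabets, and $I(Q^\uparrow)=I(Q)$. Among $N$ samples, new symbols repeat with probability at most $N^2/K$. Hence
$$\mathrm{TV}(\Phi_N(\bar P^\uparrow),\Phi_N(P))\le0.02.\tag{A.8}$$
In particular, any test certifying $I\ge a$ at $P$ accepts $\bar P^\uparrow$ with probability above $1/3$. Thus $I_N^-(P)\le\log2K$ for every $P$.

For each class $j$ of theorem 2 that contains a distribution on our alphabets, choose a test certifying $I\ge a_j$ at some member. Choose it so that $a_j\ge0$ is within $\epsilon$ of the supremum of $I_N^-$ over the class. Applying it after the random replacement above gives a test $\phi_j$ on reduced tables. These tests satisfy the hypothesis of theorem 3, and they depend on neither $P$ nor the pilot.

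If $P$ is in class $j$, then $a_j\ge I_N^-(P)-\epsilon$. By inequality A.8,
$$E_{\bar P}\phi_j\ge2/3-0.04-0.02>0.6.$$
Apply theorem 3 with $S=2K$ and $n_0=\lceil C\epsilon^{-1}N^{5/2}\log^3N\rceil$. The value $V=V_{\bar P}(q)$ satisfies $EV\ge a_j-\epsilon$ and $V\le\log2K$. Therefore
$$\Pr(V\ge a_j-2\epsilon)\ge\frac{\epsilon}{\log2K+2}.$$
Among $R=\lceil5(\log2K+2)/\epsilon\rceil$ independent runs, at least one reaches this value with probability $0.99$.

Estimate all $R$ values from $Rn_0$ fresh samples, using the plug-in entropy and the empirical losses. The losses lie in $[0,\log(2Kn_0)]$. By F1, Chebyshev's inequality, and a union bound, some estimate errs by more than $\epsilon$ with probability at most
$$\frac{C\log^2(KRn_0)}{n_0\epsilon^2}\le0.01.$$
The last inequality holds when the constant in $n_0$ is large, since $\epsilon\ge1/(5N)$.

Let $L$ be the largest estimate minus $\epsilon$. On the events above, $I_N^-(P)-5\epsilon\le L\le I(\bar P)$. We have used $K+3Rn_0\le C\epsilon^{-2}N^{5/2}\log^4N$ samples.

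**Part b.** Suppose first that $m>10K/\epsilon$, so that both alphabets are reduced. Define
$$I^*(Q)=I(Q)+Q(X=0)H_Q(Y\mid X=0)+Q(Y=0)H_Q(X\mid Y=0)+Q(0,0)\log m.$$
The chain rule gives
$$I(X;Y)=I(\bar X;\bar Y)+I(X;\bar Y\mid\bar X)+I(\bar X;Y\mid\bar Y)+I(X;Y\mid\bar X,\bar Y).$$
Comparing term by term, we find $I(P)\le I^*(\bar P)$.

For a reduced table $Q$, construct $Q^\sharp$ as follows.

- Spread each cell $(0,y)$, $y\ne0$, evenly over $\lceil KQ(0,y)\rceil$ new rows used for nothing else.
- Treat the cells $(x,0)$, $x\ne0$, in the same way with new columns.
- Spread the cell $(0,0)$ evenly over a matching between $m-3K$ further rows and columns.

This uses at most $m$ rows and $m$ columns, and every new symbol has mass at most $1/K$. The same chain rule gives
$$I(Q^\sharp)=I^*(Q)+Q(0,0)\log(1-3K/m)\ge I^*(Q)-\epsilon.$$

Let $\tilde P$ be the empirical distribution of $n=\lceil C\epsilon^{-2}(N^2+\log^2m)\rceil$ fresh reduced samples. The functional $I^*$ is the negative joint entropy, plus a linear term, plus a signed sum of six entropies on at most $K+2$ points each. By F1,
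$$E\,I^*(\tilde P)\ge I(P)-\epsilon,\qquad\operatorname{Var}I^*(\tilde P)\le\epsilon^2/100.\tag{A.9}$$

If instead $m\le10K/\epsilon$, omit the reduction and put $I^*=I$ and $Q^\sharp=Q$. Say $m=m_Y$. Then expression A.9 follows from F1, the identity $I=H(Y)-H(Y\mid X)$, and the concavity of conditional entropy.

In both cases, $N$ draws from $\tilde P$ reuse an observation with probability at most $N^2/n$. Thus $E\,\Phi_N(\tilde P^\sharp)$ is within $0.02$ of $\Phi_N(P)$. If a test certifies $I\le a$ at $P$, it follows that $\Pr(I(\tilde P^\sharp)\le a)>0.3$. With the variance bound, this gives $E\,I^*(\tilde P)\le a+2\epsilon$.

Set $U=I^*(\tilde P)+2\epsilon$. By Chebyshev's inequality, $I(P)\le U\le I_N^+(P)+5\epsilon$ with conditional probability at least $0.99$. ∎

### A.5 The Converses for Information (Theorem 4)

We may take $n$ to be the largest permitted integer. Put
$$\delta=\log^{-2}N,\qquad k=\lfloor N/\log^5N\rfloor,\qquad D=\lceil3\log N\rceil,\qquad R=1+2rD^2/\delta.$$
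Let $\ell=\lfloor N^{3/2}/\log^3N\rfloor$ in part a, and $\ell=k$ in part b.

*Two laws with equal moments.* By F5, every polynomial $f$ of degree at most $D$ satisfies $|f(r)-f(1)|\le\delta\sup_{[1,R]}|f|$. By the Hahn–Banach and Riesz theorems, $f(r)-f(1)=\int f\,d\nu$ for some signed measure $\nu=\nu_+-\nu_-$ on $[1,R]$ of norm at most $\delta$. Taking $f=1$ shows that $\nu_+$ and $\nu_-$ have equal mass.

Add a unit mass at 1 to $\nu_+$, and a unit mass at $r$ to $\nu_-$. Normalizing gives probability measures $\sigma_0$ and $\sigma_1$ with equal moments through order $D$. Under *law $i$*, let $W$ have distribution $w^{-1}\sigma_i(dw)$ on $[1,R]$, with the remaining mass at zero. The two laws have mean one and equal moments through order $D+1$. Under law 0, $\Pr(W=1)\ge1-\delta$. Under law 1, $(1-\delta)/r\le\Pr(W=r)\le1/r$.

*The tables.* Each table contains an $\ell\times k$ *signal block* with weights $W_{xy}/(\ell k)$, where the $W_{xy}$ are i.i.d. We add fixed auxiliary weights, specified below. They total at most $2\delta$, with at most $\delta/k$ in each signal column. Normalizing gives $P_W$. Put $S_x=\{y:W_{xy}=r\}$.

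Since $k/R\ge N^{1/3}$, Bernstein's inequality shows that $W$ is *typical* with probability $1-o(1)$, in the following sense.

- The total weight is $1+O(\delta)$. Within the block, each row has signal weight at most $2/\ell$, and each column at most $2/k$.
- Under law 0, a fraction at least $1-2\delta$ of the $W_{xy}$ equal one.
- Under law 1, every $|S_x|\le2k/r$, and the cells with $y\in S_x$ carry weight at least $1-2\delta$.

A typical table under law 0 is within $O(\delta)$ of the uniform distribution on the block. By F2, its information is at most $C/\log N$.

*The two priors are indistinguishable.* Draw Poisson counts with intensities $2n$ times the weights. Each signal intensity is at most $2nR/(\ell k)\le1/8$. Expanding $e^{-u}u^j/j!$ in powers of $u$ bounds the $L_1$ distance between the two mixed laws of one signal count by
$$\sum_{i>D}\frac{4^{-i}}{i!}\le N^{-4}.$$
There are at most $N^{5/2}$ independent signal counts, and the auxiliary counts have the same law under both priors. With probability $1-o(1)$, there are at least $n$ observations. Hence
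$$\text{the two mixture laws of $n$ samples differ by }o(1).\tag{A.10}$$

*A lower bound on information.* Suppose that, under $Q$, a random set $S$ of columns is generated from $X$ and independent randomness. Suppose that $S$ has at most $2k/r$ members, each of mass at most $8/k$, and that $Q(Y\in S)\ge0.4$. If $S$ and $Y$ were independent, this probability would be at most $16/r$. Data processing gives
$$I(Q)\ge0.4\log(r/16)-\log2\ge0.4\log r-2.\tag{A.11}$$

*Reading a path.* Our tests begin with $\lfloor N/2\rfloor$ samples. They reject unless the cells hit at least four times form a path through a prescribed, equal number of rows and columns. Otherwise they number these rows and columns along the path, starting from the end that is a column. This operation is symmetric.

**Part a.** Add $k$ *tag columns* and $2k$ *index rows*. Join the index rows and all $2k$ columns in a path, with weight $\delta/(4k)$ on each of its cells. Give each of the $\ell$ signal rows a distinct unordered pair of tag columns, with weight $\delta/(2\ell)$ on each of the two cells.

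Fix a typical $P=P_W$ under law 1. Two tag columns *name* the set $S_x$ if they form the pair of row $x$. Otherwise they name the empty set. Let $v\sim\delta/\ell$ be the common tag mass of the signal rows under $P$.

The test first reads the path, which designates the index rows, tag columns, and signal columns. Under $P$ it does so correctly with probability $1-o(1)$. Indeed, each path cell has expected count of order $\log^3N$, while some signal row is hit four times with probability $O(N^4/\ell^3)=o(1)$.

The test then takes a Poisson number of fresh samples, with mean $N/4$, and rejects if this exceeds its budget. For $j=0,1,2$, let $T_j$ count the ordered $(j+1)$-tuples of distinct observations that lie in a common non-index row, with the first in a signal column and the others in tag columns. Let $T_3$ count those triples in $T_2$ whose signal column belongs to the set named by the two tags. Put
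$$\kappa_j=(N/4)^{j+1}v^j\quad(j=0,1,2),\qquad\kappa_3=\kappa_2.$$
All four numbers diverge; the smallest is of order $\log^2N$. With $\eta=10^{-4}$, the test accepts if:

1. no non-index row is hit four or more times;
2. no signal column is hit more than $N/k$ times;
3. $|T_j/\kappa_j-1|\le\eta$ for $j=0,1,2$, and $T_3/\kappa_3\ge1/2-\eta$.

To analyze the test, fix any $Q$ and any outcome of the first stage. For a non-index row $x$, let $u_x$ and $v_x$ be its masses in the signal and tag columns. Let $\gamma_x$ be the probability that a signal draw from this row lies in the set named by two independent tag draws from it. Set $\gamma_x=0$ if $u_xv_x=0$. Then $ET_j=\kappa_j\mu_j$, where
$$\mu_j=\sum_xu_x(v_x/v)^j\quad(j=0,1,2),\qquad\mu_3=\sum_xu_x(v_x/v)^2\gamma_x.$$

If all non-index rows have mass at most $100/N$, then $\operatorname{Var}T_j\le C\,ET_j$. Indeed, the rows contribute independently. By the Poisson identity for sums over tuples, a row's second moment is at most its mean times $E(\xi+3)^3$, where $\xi$ is Poisson with mean 25.

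Under $P$, we have $\mu_0=\mu_1=\mu_2\to1$ and $\mu_3\to1/2$. Condition 3 holds with probability $1-o(1)$ by Chebyshev's inequality. Condition 1 holds as in the first stage, and condition 2 by Chernoff's bound. So the test accepts $P$ with probability $1-o(1)$.

Conversely, suppose that the test accepts $Q$ with probability above $1/3$. Then it does so given some outcome of the first stage. Conditions 1 and 2 force all non-index rows to have mass at most $100/N$, and all signal columns to have mass at most $8/k$. For large $N$, Chebyshev's inequality then forces $|\mu_j-1|\le2\eta$ for $j\le2$, and $\mu_3\ge1/2-2\eta$. By Cauchy–Schwarz,
$$\sum_xu_x\left|\frac{v_x^2}{v^2}-1\right|
\le\sqrt{(\mu_2-2\mu_1+\mu_0)(\mu_2+2\mu_1+\mu_0)}\le\sqrt{40\eta}.$$
It follows that $\sum_xu_x\gamma_x\ge0.4$.

Let $S$ be the set named by two independent tag draws from row $X$. Take it to be empty if $X$ is an index row or $v_X=0$. Then $Q(Y\in S)=\sum_xu_x\gamma_x$, and inequality A.11 applies. Hence $I_N^-(P)\ge0.4\log r-2$.

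Under prior 0, coverage forces $L\le C/\log N$ with probability at least $1-\alpha-o(1)$. By statement A.10, the same holds under prior 1. It therefore holds at some typical table of that prior.

**Part b.** Add weight $\delta/(2k)$ to each cell of a path through all $k$ rows and $k$ columns of the block. Fix a typical $P$ under law 0.

The test reads the path. Under $P$, each path cell has expected count of order $\log^3N$. Some other cell is hit four times with probability $O(N^4(R/k^2)^3)=o(1)$. The labels are thus recovered with probability $1-o(1)$.

The test then applies F3 at distance $\delta$ to the relabeled data, pooling all cells outside the numbered table. This takes $Ck/\delta^2=o(N)$ samples, and it accepts $P$ with probability at least $0.9-o(1)$. Any $Q$ accepted with probability above $1/3$ is within $\delta$ of a relabeling of $P$. By F2 and the bounds on the alphabet sizes, $I(Q)\le C/\log N$. Hence $I_N^+(P)\le C/\log N$.

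Typical tables under law 1 satisfy inequality A.11, with $S=S_X$. Under prior 1, coverage therefore forces $U\ge0.4\log r-2$ with probability at least $1-\alpha-o(1)$. Statement A.10 transfers this to some typical table of prior 0. ∎

### A.6 The Converse for General Functionals (Theorem 5b)

Put $k=\lfloor N/\log^2N\rfloor$, $d=\lfloor k^2/4\rfloor$, and $\theta=N^{-1/2}\log N$. We may assume that $n=\lfloor N^3/\log^7N\rfloor$.

In a $k\times k$ table, spread mass $1/2$ evenly over a path through all rows and columns. Choose $d$ disjoint pairs of other cells. For $\xi\in\{-1,1\}^d$, give the two cells of pair $i$ masses $(1\pm\theta\xi_i)/(4d)$. Call the result $P_\xi$.

Choose binary linear codes $\mathcal C_0\subset\mathcal C$ of length $d$ and dimensions $\lfloor d/2\rfloor$ and $\lfloor d/2\rfloor+1$. We require that $\mathcal C$ and the dual of $\mathcal C_0$ both have minimum distance above $d/10$. Random codes have this property with probability tending to one, by a union bound, because $H_2(1/10)<\frac12\log2$. Write the codewords as sign vectors, and let $\mathcal C_1=\mathcal C\setminus\mathcal C_0$. The uniform laws on $\mathcal C_0$ and $\mathcal C_1$ have equal moments through degree $d/10$.

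Set $F(Q)=0$ if $Q$ is a relabeling of some $P_\xi$ with $\xi\in\mathcal C_0$. Set $F(Q)=1$ otherwise.

Fix $\xi\in\mathcal C_1$. Read the path as in section A.5; this recovers the labels with probability $1-o(1)$ under every $P_{\xi'}$. Score each remaining observation $\pm\xi_i$ according to its cell in pair $i$, and zero if it lies in no pair. Under $P_{\xi'}$, the mean score is $\theta\langle\xi,\xi'\rangle/(2d)$. This equals $\theta/2$ for $\xi'=\xi$ and is at most $0.4\theta$ for $\xi'\in\mathcal C_0$. The standard error is $O(N^{-1/2})=o(\theta)$. Thresholding at $0.45\theta$ shows that $F_N^-(P_\xi)=1$.

Now draw Poisson counts with intensities $2nP_\xi$. Relative to the case $\theta=0$, the likelihood ratios for $\xi$ and $\xi'$ have inner product $\exp(n\theta^2\langle\xi,\xi'\rangle/d)$. Expand the exponential and cancel the matching moments. The squared $L_2$ distance between the likelihood ratios of the two code mixtures is then at most
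$$4\sum_{i>d/10}\frac{(n\theta^2)^i}{i!}.$$
This tends to zero, since $n\theta^2=o(d)$. The two mixture laws of $n$ samples therefore differ by $o(1)$.

Coverage gives $L\le0$ with probability at least $1-\alpha$ under the $\mathcal C_0$ mixture. The same holds, up to $o(1)$, under the $\mathcal C_1$ mixture, and hence at some $P_\xi$ with $\xi\in\mathcal C_1$. ∎
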